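# WHICH DISTANCES CAN BE CORRECTED? OPTIMAL PRIVATE PROTOTYPE SCORES IN EVERY $\ell_p$ NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private prototype classifiers correct squared Euclidean distances by subtracting the expected squared norm of the privacy noise. We ask how accurately other distances can be recovered when both the release and the correction may be redesigned. For every $p\in[1,\infty]$, we determine the least additive error with which one $\rho$-zCDP release of a class sum in $\mathbb R^d$ gives its $\ell_p$ distance to an arbitrary query. Our bounds match up to constants depending only on $p$. For $2\le p<\infty$, the error is $d^{(p-2)/(2p(p-1))}/\sqrt\rho$, so the hardest norm in this range is $p=2+\sqrt2$. For $p<2$, we also determine the logarithmic factors. For every finite $p$, the optimal release improves on every decoder of a Gaussian class sum by a power of $d$. For $p>2$, our lower bound holds even for deciding between two classes.

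## 1 INTRODUCTION

A nearest-prototype classifier compares a query with each class mean. In *Distance-Corrected Private Prototypes for Long-Tailed Classification*, the class sums receive Gaussian noise, and the resulting increase in squared distance is subtracted (Anonymous, 2026). Any remaining error is divided by the class size, so it matters most for rare classes.

This correction relies on a Euclidean identity: noise raises the expected squared distance by the same amount for every query. For Manhattan and other $\ell_p$ distances, the increase depends on the unknown difference between the query and the mean. We ask how much of this distortion is forced by privacy.

We answer the question for all $p$ and all private mechanisms. Our release supplements the Gaussian sum with noisy phases of its coordinates and one scalar offset. The phases retain the high frequencies that Gaussian noise erases. The offset cancels the fluctuation shared by all nearby queries.

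For $p\ge2$, the distance to a query known in advance has sensitivity one and can be released with error $O(1/\sqrt\rho)$. Not knowing the query costs a constant factor at $p=2$ and a factor $\sqrt{\log d}$ at $p=\infty$. We show that it costs a power of $d$ everywhere in between. The reason is that a weak perturbation of all coordinates masks a sparse set of large differences from every private release.

## 2 One-Shot Distance Release

### 2.1 Learning setting

Features lie in the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. Class $c\in[C]$ has sum $S_c$, count $n_c$, and mean $\mu_c=S_c/n_c$. A mechanism is $\rho$-zCDP if adding or removing one record changes its output law by at most $\alpha\rho$ in Rényi divergence $D_\alpha$, for all $\alpha>1$. We assume $0<\rho\le1$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$.

We use composition, postprocessing, and two further facts from Bun & Steinke (2016). Datasets that are $k$ additions or removals apart give $D_\alpha\le\alpha\rho k^2$. Two laws whose log-likelihood ratio is bounded by $\varepsilon$ in absolute value satisfy
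$$D_\alpha\le\min\{\varepsilon,\alpha\varepsilon^2/2\}.\tag{1}$$

### 2.2 Error of a release

Since $\|x-\mu_c\|_p=\|n_cx-S_c\|_p/n_c$, we first consider one class with sum $S$. A *release* consists of a $\rho$-zCDP mechanism and a decoder that computes $\widehat N(q)$ from its output and a query $q$. It has error $E$ if, for every dataset and every fixed $q\in\mathbb R^d$,
$$\Pr\big\{\,|\widehat N(q)-\|S-q\|_p|\le E\,\big\}\ge0.9 .$$
Let $\mathcal E_p(d,\rho)$ be the infimum of these errors. The mechanism may use the individual records, and its output size and running time are unrestricted.

## 3 Phase-Corrected Private Prototypes

Fix $p<\infty$. We rescale the sum to $s=S/\lambda$, where $\lambda=\lambda_0/\sqrt\rho$ and $\lambda_0\ge1$ depends only on $p$.

### 3.1 Low and high frequencies

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $k$ be the Schwartz function with Fourier transform $\chi(\omega)e^{\omega^2/2}$. Define
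$$g=|\cdot|^p*k,\qquad w(\omega)=-\tfrac2\pi\,\Gamma(p+1)\sin(\pi p/2)\,(1-\chi(\omega))\,\omega^{-1-p}.$$
For a standard normal $G$, Appendix A.1 shows that
$$|v|^p=\mathbb E\,g(v+G)+\int_1^\infty w(\omega)\cos(\omega v)\,d\omega.\tag{2}$$

### 3.2 Noisy phases

Put $J=\lceil\frac12\log_2d\rceil$. For $j\in[J]$, let $\eta_j=J^{-1/2}$ if $p<2$ and $\eta_j=1/j$ otherwise, and set $a_j=\eta_j2^{-j}$. For $i\in[d]$, independently draw $G_i\sim\mathcal N(0,1)$, frequencies $\omega_{ij}$ uniform on $[2^{j-1},2^j]$, and angles $\Theta_{ij}$ with density $(1+a_j\cos\theta)/2\pi$. We release the frequencies together with
$$Y_i=s_i+G_i,\qquad \Phi_{ij}=\omega_{ij}s_i+\Theta_{ij}\pmod{2\pi}.\tag{3}$$
With $\beta_{ij}=2^jw(\omega_{ij})/a_j$, the statistic
$$H_g(u)=\sum_i g(Y_i-u_i)+\sum_{i,j}\beta_{ij}\cos(\Phi_{ij}-\omega_{ij}u_i)$$
is nearly unbiased for $\|s-u\|_p^p$. It is a sum of $d$ independent contributions, so it fluctuates by at least order $\sqrt d$ even at $u=s$.

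### 3.3 Private offset

We also release that fluctuation. Put $T=\sqrt{2\log(200d)}$. Let $\bar g$ be the $C^1$ function that equals $g$ on $[-T,T]$ and is affine on either side. For an independent standard Laplace variable $\xi$, release
$$Q=H_{\bar g}(s)+b\,\xi,\qquad b=\begin{cases}\sqrt J\,d^{1-p/2},&p<2,\\ T^{p-2},&p\ge2.\end{cases}\tag{4}$$
The corrected distance is
$$\widehat N(q)=\lambda\big(H_g(q/\lambda)-Q\big)_+^{1/p}.\tag{5}$$
Construction and decoding each use $O(d\log d)$ scalar function evaluations.

**Proposition 1 (Privacy).** *If $\lambda_0$ is large enough in terms of $p$, the joint release (3)–(4) is $\rho$-zCDP.*

The scale $b$ can be far below the worst-case sensitivity of $H_{\bar g}(s)$. The proof uses that the change caused by one record is sub-Gaussian over the noise in (3).

## 4 Recovery of Clean Distances and Decisions

### 4.1 Optimal distance error

**Theorem 2 (Optimal error).** *For every $p\in[1,\infty]$, we have $\mathcal E_p(d,\rho)\asymp\psi_p(d)/\sqrt\rho$, where*
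$$\psi_p(d)=\begin{cases}\sqrt d\,\log d,&p=1,\\ d^{\frac1p-\frac12}\sqrt{\log d},&1<p<2,\\ d^{\frac{p-2}{2p(p-1)}},&2\le p<\infty,\\ \sqrt{\log d},&p=\infty.\end{cases}$$
*For finite $p$, Equation (5) attains this rate.*

The case $p=2$ is elementary: $w=0$, and the offset amounts to a noisy value of $\|G\|_2^2$. The substance of the theorem is $p\ne2$.

For $p>2$, the critical error in the $p$th power of the distance is $\|v\|_2$, where $v=s-q/\lambda$. At $\ell_p$ distance $r$, this can be as large as $d^{1/2-1/p}r$. Equating it with $r^p$ gives $\psi_p(d)$. The exponent is $1/12$ at both $p=3$ and $p=4$. Its maximum, $(3-2\sqrt2)/2$, occurs at $p=2+\sqrt2$.

For $p<2$, the factor $d^{1/p-1/2}$ is the sensitivity of one query. The logarithms arise because a single budget must serve about $\log d$ frequency scales.

### 4.2 Class decisions

**Corollary 3 (Class margins).** *Fix $\delta\in(0,1)$. There is a $\rho$-zCDP mechanism that releases counts $\widehat n_c\ge1$ and distance scores $\widehat d_c$ with the following property. If all classes are nonempty, then for each fixed $x$, with probability at least $1-\delta$,*
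$$\big|\widehat d_c(x)-\|x-\mu_c\|_p\big|\lesssim\frac{\psi_p(d)}{\widehat n_c}\sqrt{\frac{\log(2C/\delta)}{\rho}}\qquad\text{for all }c.$$

On this event, the nearest clean prototype is selected whenever its distance margin over each competitor exceeds the sum of their two error bounds. A classifier need not estimate distances at all, but for $p>2$ this freedom does not improve the rate.

**Theorem 4 (Two classes).** *Let $2<p\le\infty$. There are $c_0,d_0>0$, depending only on $p$, such that the following holds for $d\ge d_0$ and $n\ge4d\sqrt{\log d/\rho}$. For every $\rho$-zCDP learner, there are two classes of $n$ records each and a query in the unit ball with $\ell_p$ distance margin at least $c_0\psi_p(d)/(n\sqrt\rho)$, on which the learner selects the farther mean with probability greater than $0.4$.*

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 5 Comparison with Coordinatewise Releases

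Call a release *coordinatewise* if it has $d$ independent parts and the law of part $i$ depends only on coordinate $i$ of the sum. This includes the Gaussian and Laplace mechanisms, followed by any debiasing or shrinkage.

**Proposition 5 (Coordinatewise releases).** *For $p<\infty$, every coordinatewise release has error $\gtrsim d^{1/(2p)}/\sqrt\rho$.*

This exceeds the optimum by a power of $d$ for every $1<p<\infty$. Gaussian noise is worse still unless $p$ is an even integer (Table 1).

Table 1: Error in units of $1/\sqrt\rho$. The Gaussian column quotes the minimax root-mean-square rates of Cai & Low (2011) and Collier et al. (2020). A dagger marks a rate stated up to logarithmic factors.

| $p$ | Gaussian sum, best decoder | Coordinatewise lower bound | Optimal release |
|---|---|---|---|
| $1$ | $d/\sqrt{\log d}$ | $\sqrt d\log d$ (Theorem 2) | $\sqrt d\log d$ |
| $3/2$ | $d^{2/3}$ † | $d^{1/3}$ | $d^{1/6}\sqrt{\log d}$ |
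| $3$ | $d^{1/3}$ † | $d^{1/6}$ | $d^{1/12}$ |
| $4$ | $d^{1/8}$ | $d^{1/8}$ | $d^{1/12}$ |

## 6 Related Work

**Private distances and debiasing.** Wahdany et al. (2025) study private prototypes. Anonymous (2026) combines them with the Euclidean correction of Aoshima & Yata (2014). Kenthapadi et al. (2013) and Stausholm (2021) estimate Euclidean distances between two private sketches. Huang & Roth (2014) and Backurs et al. (2024) release the sum of distances to the records, which differs from the distance to their sum. Braverman et al. (2023) release symmetric norms of a private vector, corresponding to the single query $q=0$. Calmon et al. (2025) and Hillebrand et al. (2026) debias nonlinear functions of Laplace releases. Those releases are covered by Proposition 5.

**Norm estimation and proof techniques.** The closest rates concern a fixed Gaussian observation (Lepski et al., 1999; Cai & Low, 2011; Collier et al., 2020). We optimize over the observation as well. Our phases adapt random Fourier features (Rahimi & Recht, 2007), and the offset is a control variate. Spikes over a Gaussian background are the standard hard instance for linear sketches of $\ell_p$ norms (Andoni et al., 2013). We show that privacy makes such instances hard without any limit on sketch size. For $p<2$, we borrow the idea that a Lipschitz curve is nearly affine at some scale (Dorronsoro, 1985), and the Hilbert-matrix witness for triangular truncation (Kwapień & Pełczyński, 1970).

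## 7 Conclusion and Limitations

Theorem 2 determines how well each $\ell_p$ distance to a private class sum can be corrected. The guarantees hold for each fixed query, and $p$ is chosen before the release. The constants are not optimized, and we report no experiments. The lower bounds use features inside the unit ball. They use classes of about $d\sqrt{\log d/\rho}$ records for $p>2$ and exponentially many for $p<2$, so smaller classes may admit better rates. For $p<2$, our lower bound concerns distances and does not cover class decisions.

## A Proofs of the Upper Bounds

### A.1 Frequency decomposition

Away from zero, the distributional Fourier transform of $|v|^p$ is $-2\Gamma(p+1)\sin(\pi p/2)|\omega|^{-1-p}$ (Gel'fand & Shilov, 1964). Convolving with $k$ and then with the standard normal density multiplies the transform by $\chi$. Hence $|v|^p-\mathbb Eg(v+G)$ has the integrable transform $\pi w(|\omega|)$, and inversion gives Equation (2).

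The function $g$ is even and smooth. Since $k$ is Schwartz,
$$|g'(z)|\lesssim(1+|z|)^{p-1},\qquad|g''(z)|\lesssim(1+|z|)^{(p-2)_+}.\tag{6}$$
For $1<p<2$, the second bound uses local integrability of $|z|^{p-2}$. For $p=1$, it follows from $g''=2k$.

For $v=s-u$, we have $H_g(u)-H_g(s)=\sum_iX_i(v_i)$, where
$$X_i(t)=g(G_i+t)-g(G_i)+\sum_j\beta_{ij}\big[\cos(\Theta_{ij}+\omega_{ij}t)-\cos\Theta_{ij}\big].$$
Since $\mathbb E\cos(\Theta_{ij}+y)=\frac{a_j}2\cos y$, the sum over $j$ has mean
$$\int_1^{2^J}w(\omega)(\cos\omega t-1)\,d\omega.\tag{7}$$
Its terms are independent and bounded, with $|\beta_{ij}|\lesssim2^{j(1-p)}/\eta_j$. Their squared bounds sum to at most a constant times
$$\mathcal A(t)=\sum_{j=1}^J\eta_j^{-2}\,4^{j(1-p)}\min\{1,4^jt^2\}.$$
For $p=2$ these terms vanish, and we set $\mathcal A=0$. Summing geometric series gives
$$\mathcal A(t)\lesssim b^2t^2,\qquad \mathcal A(t)\lesssim\begin{cases}J^2,&p=1,\\ J|t|^{2p-2},&1<p<2,\\ t^2,&p\ge2.\end{cases}\tag{8}$$

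### A.2 Privacy

*Proof of Proposition 1.* Let $s$ and $s'=s-\Delta$ come from neighboring datasets, so $\|\Delta\|_2\le1/\lambda\le1$. Write $P,P'$ for the laws of (3), including the frequencies.

The log-density of $\Theta_{ij}$ is $2a_j$-Lipschitz because $a_j\le1/2$. Given $\omega_{ij}$, the log-likelihood ratio of $\Phi_{ij}$ is therefore at most $2\eta_j|\Delta_i|$ in absolute value. Equation (1) and $\sum_j\eta_j^2\le2$ give
$$D_\alpha(P\|P')\le5\alpha\|\Delta\|_2^2.$$

Given (3), the two laws of $Q/b$ are Laplace laws whose centers differ by $W=(H_{\bar g}(s')-H_{\bar g}(s))/b$. Under $P$, the variable $bW$ equals $\sum_iX_i(\Delta_i)$ with $\bar g$ in place of $g$. We bound its two parts.

By (6), $\bar g'$ is odd and $O(b)$-Lipschitz. Thus $\bar g(G_i+\Delta_i)-\bar g(G_i)$ has mean $O(b\Delta_i^2)$ and is $O(b|\Delta_i|)$-Lipschitz in $G_i$. By (7) and $1-\cos y\le y^2/2$, the phase terms for coordinate $i$ also have mean $O(b\Delta_i^2)$. So $|\mathbb EW|\lesssim\|\Delta\|_2$.

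Gaussian concentration, Hoeffding's lemma, and the first bound in (8) show that $W-\mathbb EW$ is sub-Gaussian with variance parameter $O(\|\Delta\|_2^2)$. Using $\cosh y\le e^{y^2/2}$ for the mean, we obtain
$$\log\mathbb E_P\cosh(tW)\lesssim t^2\|\Delta\|_2^2\qquad(t\in\mathbb R).$$

Put $m=\min\{|W|,\alpha W^2/2\}$. By (1), the divergence $\mathcal D$ of order $\alpha$ between the joint releases satisfies
$$e^{(\alpha-1)\mathcal D}\le\mathbb E_P\big[(dP/dP')^{\alpha-1}e^{(\alpha-1)m}\big].$$
Cauchy–Schwarz and Jensen's inequality yield
$$\mathcal D\le D_{2\alpha-1}(P\|P')+\frac1{2\alpha}\log\mathbb E_Pe^{2\alpha m}.$$
For $y\ge0$, we have $e^{\min\{2y,y^2\}}\le\cosh3y$. Indeed, $\cosh3y\ge e^{3y}/2\ge e^{2y}$ for $y\ge\log2$, and $\cosh3y\ge1+2y^2\ge e^{y^2}$ otherwise. Taking $y=\alpha|W|$ gives $\mathcal D\lesssim\alpha\|\Delta\|_2^2\le\alpha\rho/\lambda_0^2$. □

### A.3 Distance error

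*Proof of the upper bound in Theorem 2.* For $p=\infty$, add $\mathcal N(0,I/(2\rho))$ to $S$ and use the triangle inequality.

For $p<\infty$, put $v=s-q/\lambda$, $r=\|v\|_p$, and $\psi=\psi_p(d)$. With probability at least $0.99$, all $|G_i|\le T$. On this event, $H_g(q/\lambda)-Q$ equals
$$F=\sum_iX_i(v_i)-b\xi.$$
Equations (2) and (7) give $|\mathbb EF-r^p|\lesssim d\,2^{-Jp}\le b$. Also $b\lesssim\psi^p$.

By (6), the variance of $g(G_i+t)-g(G_i)$ is $O(t^2)$ for $|t|\le1$. By the Gaussian Poincaré inequality, it is $O(|t|^{2p-2})$ for $|t|>1$. We combine these bounds with (8).

For $p\ge2$, the standard deviation of $\sum_iX_i(v_i)$ is at most a constant times
$$\|v\|_2+\|v\|_{2p-2}^{p-1}\le\psi^{p-1}r+r^{p-1},$$
because $\psi^{p-1}=d^{1/2-1/p}$. For $1<p<2$, Hölder's inequality gives $\sum_i|v_i|^{2p-2}\le d^{2/p-1}r^{2p-2}$, so the standard deviation is $O(\psi r^{p-1})$. For $p=1$, it is $O(J\sqrt d)=O(\psi)$.

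In every case, Chebyshev's inequality gives, with probability at least $0.95$,
$$|F-r^p|\lesssim\psi\,(r+\psi)^{p-1}.$$
If $r\le\psi$, then both $r$ and $F_+^{1/p}$ are $O(\psi)$. If $r>\psi$, then $|F_+^{1/p}-r|\le|F-r^p|/r^{p-1}\lesssim\psi$. Multiplying by $\lambda$ completes the proof. □

### A.4 Proof of the margin corollary

*Proof of Corollary 3.* Spend $\rho/2$ on Gaussian counts, and raise any count below one to one. Divide the other half among $O(\log(2C/\delta))$ independent releases of each class sum. A record affects only its own class, so the total guarantee is $\rho$-zCDP.

Let $\widehat d_c(x)$ be the median estimate at $q=\widehat n_cx$, divided by $\widehat n_c$. Condition on the counts. By Hoeffding's inequality, with probability at least $1-\delta/2$, every median has error $O(\psi_p(d)\sqrt{\log(2C/\delta)/\rho})$. Moreover,
$$\big|\,\|\widehat n_cx-S_c\|_p-\widehat n_c\|x-\mu_c\|_p\big|\le|\widehat n_c-n_c|\,\|\mu_c\|_p.$$
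Here $\|\mu_c\|_p\le\max\{1,d^{1/p-1/2}\}\lesssim\psi_p(d)$. With probability at least $1-\delta/2$, all count errors are $O(\sqrt{\log(2C/\delta)/\rho})$. □

## B Proofs of the Lower Bounds

Write $\sigma=\rho^{-1/2}\ge1$, and let $R$ denote the output of an arbitrary $\rho$-zCDP mechanism. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $\rho$ and the mechanism.

For $t\in\mathbb R$ and a unit vector $x$, the *block* for $(t,x)$ consists of $\lfloor\sigma|t|\rfloor$ copies of $\operatorname{sign}(t)x$ and one further record that brings its sum to $\sigma tx$. Changing $t$ by $\tau$ takes at most $\sigma(|\tau|+3)$ additions or removals.

### B.1 Two elementary bounds

Let $k=\lfloor\sigma\rfloor$. The outputs on the empty dataset and on $k$ copies of $e_1$ have KL divergence at most one. A test with both error probabilities at most $0.1$ requires divergence at least $0.8\log9>1$. The query $q=0$ therefore gives $\mathcal E_p\ge k/2\ge\sigma/4$. This proves the lower bounds for $p=2$ and for bounded $d$. From now on, $d$ is large.

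*Proof of Proposition 5.* Compare $S=0$ with a sum whose coordinates independently equal $k$ with probability $1/(4\sqrt d)$ and zero otherwise. By group privacy, each part of the release has $\chi^2$ divergence at most $(e^2-1)/(16d)$ from its law at zero. The full divergence is below $e^{0.4}-1$, so the total variation distance is below $0.36$. Under the second law, $\|S\|_p\ge k(\sqrt d/8)^{1/p}$ with probability $1-o(1)$. An error below half this value at $q=0$ would distinguish the laws with advantage $0.8-o(1)$. □

### B.2 Masking sparse differences

*Proof of Theorem 4.* Fix $h\in[1,\sqrt{\log d}]$ and $\epsilon\in(0,1]$, to be chosen below, and put
$$\theta=\frac{\epsilon\,e^{-257h^2}}{20h\sqrt d}.$$
Draw independent vectors $A,U\sim\mathcal N(0,I_d)$ and $B$. The coordinates of $B$ independently equal $h$ or $-h$ with probability $\theta/2$ each, and zero otherwise.

For $y\in\{\pm1\}$, clip the coordinates of $A+yB$ at $\pm3\sqrt{\log d}$. Form class $y$ from the corresponding blocks along $e_1,\dots,e_d$, and pad it to size $n$ with zero records. The query is $\sigma(A+yB+\epsilon U)/n$ for a uniformly random $y$. With probability $1-o(1)$, no coordinate is clipped and the query lies in the unit ball.

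**The release says little about any one spike.** Fix $t\in[-1,1]$ and put $Z=A+tB$. Let $P_{i,z}$ be the law of $(Z,R)$ given $B_i=z$.

Condition on the other coordinates of $B$. Changing $B_i$ from $0$ to $\pm h$ moves the mean of $Z$ by at most $h$. For a fixed value of $Z$, it changes one block parameter in each class, by at most $(1-t)h$ and $(1+t)h$. Including the padding, this takes at most $16\sigma h$ additions or removals. Composition and group privacy give $D_2\le h^2+512h^2$. Since $e^{D_2}$ is jointly convex, averaging over the other coordinates gives
$$\int\frac{(dP_{i,\pm h})^2}{dP_{i,0}}\le e^{513h^2}.$$
The unconditional law $P$ of $(Z,R)$ satisfies $P\ge P_{i,0}/2$. Hence the posterior mean $m_i=\mathbb E[B_i\mid Z,R]$ obeys
$$m_i=\frac{\theta h}2\,\frac{dP_{i,h}-dP_{i,-h}}{dP},\qquad\mathbb Em_i^2\le\theta^2h^2e^{513h^2}.\tag{9}$$

**The background prevents this information from adding up.** Let $\varphi(z,R)$ be the probability of predicting $+1$ at the query $\sigma z/n$, extended by zero outside the unit ball. Define $\Pi(t)=\mathbb E\varphi(A+tB+\epsilon U,R)$. Differentiating the Gaussian density of $U$ gives
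$$\Pi'(t)=\epsilon^{-1}\mathbb E\big[\varphi(Z+\epsilon U,R)\,B^\top U\big]=\epsilon^{-1}\mathbb E\big[\varphi(Z+\epsilon U,R)\,m^\top U\big].$$
The second equality holds because $U$ is independent of $(B,Z,R)$. The same independence and (9) give
$$|\Pi'(t)|\le\epsilon^{-1}(\mathbb E\|m\|_2^2)^{1/2}\le1/20.$$
The learner thus predicts $y$ with probability $\frac12(1+\Pi(1)-\Pi(-1))\le0.55$.

**The margin is large.** Without clipping, the triangle inequality bounds the distance margin in favor of $y$ below by $2\sigma(\|B\|_p-\epsilon\|U\|_p)/n$.

For $p<\infty$, take $h=1$ and $\epsilon=c_1d^{-1/(2(p-1))}$. Then $\epsilon\sqrt d=c_1\psi_p(d)^p\to\infty$. With probability $1-o(1)$,
$$\|B\|_p^p\ge\frac{e^{-257}}{40}\,\epsilon\sqrt d,\qquad\epsilon^p\|U\|_p^p\le2\,\mathbb E|U_1|^p\,c_1^{p-1}\,\epsilon\sqrt d.$$
For small $c_1$, this gives $\epsilon\|U\|_p\le\|B\|_p/2$ and $\|B\|_p\gtrsim\psi_p(d)$.

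For $p=\infty$, take $h^2=(\log d)/1028$ and $\epsilon=1/200$. Then $\theta d\to\infty$. With probability $1-o(1)$, we have $\|B\|_\infty=h$ and $\epsilon\|U\|_\infty\le\sqrt{\log d}/100\le h/2$.

In both cases the instance has the required margin with probability $1-o(1)$. The average error probability is at least $0.45$, so it exceeds $0.4$ on some such instance. □

A release with error $E$, applied to each class separately, selects the nearer mean with probability at least $0.8$ whenever the margin exceeds $2E/n$. Theorem 4 therefore proves the lower bound in Theorem 2 for $p>2$.

### B.3 Smoothness of an arbitrary release

It remains to treat $p<2$. Let $\mathcal X$ consist of the nonzero vectors in $\{0,\pm1\}^d$, scaled to unit length. Draw independent $A_x\sim\mathcal N(0,1)$ for $x\in\mathcal X$, and run the mechanism on the union of the blocks for $(A_x,x)$. The sum of this dataset is $\sigma s$, where $s=\sum_xA_xx$.

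Put $\zeta=d^{-1/16}$ and $Z=s+\zeta G$, with an independent $G\sim\mathcal N(0,I_d)$. The conditional density $f_R$ of $Z$ given $R$ is a mixture of Gaussians, so it is positive and smooth. For an independent uniform $I\in[d]$, define
$$L_\tau=f_R(Z-\tau e_I)/f_R(Z).$$
The $L^2$ and $L^4$ norms below are over $(I,Z,R)$.

**Lemma 6 (Lipschitz likelihood ratios).** *For $\tau,\tau'\in[-1,1]$, we have $\|L_\tau-L_{\tau'}\|_{L^4}\lesssim|\tau-\tau'|$.*

*Proof.* Fix $x\in\mathcal X$ and $|\tau|\le1$. Compare $(A,R)$ with the pair obtained by adding $\tau$ to $A_x$ after $R$ is drawn. The first components have divergence $\alpha\tau^2/2$. Given the first component, the two datasets are at most $4\sigma$ additions or removals apart. Composition and postprocessing bound the divergence of $(Z+\tau x,R)$ from $(Z,R)$ by $17\alpha$. Hence
$$\mathbb E\big(f_R(Z-\tau x)/f_R(Z)\big)^\alpha\le e^{17\alpha^2}\qquad(\alpha\ge1).\tag{10}$$

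Let $\Lambda=\nabla\log f_R(Z)$. The function $\log f_R(z)+\|z\|_2^2/(2\zeta^2)$ is a log-Laplace transform and so is convex. Therefore
$$\Lambda^\top x-\frac1{2\zeta^2}\le\log\frac{f_R(Z+x)}{f_R(Z)}.$$
By (10) with $\alpha=u/34$, the left side exceeds $u\ge34$ with probability at most $e^{-u^2/68}$.

Let $\Lambda_k^*$ be the $k$th largest of the $|\Lambda_i|$. Then $\sqrt k\Lambda_k^*$ is at most the maximum of $\Lambda^\top x$ over those $x\in\mathcal X$ with $k$ nonzero entries. There are at most $(2ed/k)^k$ of them. A union bound and integration of the tail give
$$\mathbb E(\Lambda_k^*)^8\lesssim\zeta^{-16}k^{-4}+\log^4(2ed/k).$$
The sum over $k$ is $O(d)$, so $\mathbb E\Lambda_I^8\lesssim1$.

Finally, $\partial_\tau L_\tau=-L_\tau\,\partial_I\log f_R(Z-\tau e_I)$. Cauchy–Schwarz, a change of variables, and (10) give
$$\mathbb E(\partial_\tau L_\tau)^4\le\Big(\mathbb E\big[L_\tau\,(\partial_I\log f_R(Z-\tau e_I))^8\big]\;\mathbb EL_\tau^7\Big)^{1/2}=\big(\mathbb E\Lambda_I^8\;\mathbb EL_\tau^7\big)^{1/2}\lesssim1.$$
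Integrate in $\tau$. □

For a finitely supported signed measure $\kappa$ on $[-1,1]$, write $\kappa(L)=\int L_\tau\,\kappa(d\tau)$.

**Lemma 7 (Indistinguishable queries).** *Let $\nu_0$ be uniform on a finite set $\mathcal U\subset\mathbb R$. Let $(\kappa_u)_{u\in\mathcal U}$ be finitely supported signed measures on $[-1,1]$ with $\sum_u\kappa_u=0$. Suppose that $\dot\nu=\sum_u\delta_u*\kappa_u$ is supported on $\mathcal U$ and that $\nu_\theta=\nu_0+\theta\dot\nu\ge\nu_0/2$, where $\theta>0$. Let $V$ be independent of everything above. The laws of $(Z+V,R)$ for $V\sim\nu_0^{\otimes d}$ and $V\sim\nu_\theta^{\otimes d}$ have $L^1$ distance at most*
$$\theta\Big(2d\,|\mathcal U|\sum_u\|\kappa_u(L)\|_{L^2}^2\Big)^{1/2}.$$

*Proof.* For $t\in[0,\theta]$ and $V\sim\nu_t^{\otimes d}$, the density of $Z+V$ given $R$ is $\mathbb E_Vf_R(z-V)$. By the product rule, its derivative in $t$ is
$$\mathbb E_V\sum_i\frac1{\nu_t(V_i)}\int f_R(z-V-\tau e_i)\,\kappa_{V_i}(d\tau).$$
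Move the absolute value inside $\mathbb E_V$ and translate $z$ by $V$. The $L^1$ norm of the derivative, averaged over $R$, is then at most
$$\mathbb E\,\Big|\sum_i\frac1{\nu_t(V_i)}\int\frac{f_R(Z-\tau e_i)}{f_R(Z)}\,\kappa_{V_i}(d\tau)\Big|.$$
Given $(Z,R)$, the summands are independent, and they are centered because $\sum_u\kappa_u=0$. Their second moments sum to $d\sum_u\|\kappa_u(L)\|_{L^2}^2/\nu_t(u)$. Use $\nu_t(u)\ge1/(2|\mathcal U|)$ and integrate in $t$. □

### B.4 Logarithmic factors below $p=2$

*Proof of the lower bound in Theorem 2 for $p<2$.* Use the query $q=\sigma(Z+V)$, whose true distance is $\sigma\|\zeta G+V\|_p$. The decoder sees only $(Z+V,R)$. We choose $\nu_0,\nu_\theta$ so that the total variation distance in Lemma 7 is at most $1/2$. We then show that, with probability $1-o(1)$, the two laws put $\|\zeta G+V\|_p$ on opposite sides of an interval of length $\gtrsim\psi_p(d)$. An error below $\sigma/2$ times this length would distinguish them with advantage $0.8-o(1)$, a contradiction.

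**The case $1<p<2$.** Put $\mathcal V(\epsilon)=\|\sqrt{L_\epsilon}-1\|_{L^2}^2$. Lemma 6 and $|\sqrt L-1|\le|L-1|$ give $\mathcal V(\epsilon)\lesssim\epsilon^2$. By translation invariance of Lebesgue measure, $\|\sqrt{L_\tau}-\sqrt{L_{\tau'}}\|_{L^2}^2=\mathcal V(|\tau-\tau'|)$. The parallelogram law therefore gives
$$\frac{\|\sqrt{L_\epsilon}+\sqrt{L_{-\epsilon}}-2\|_{L^2}^2}{4\epsilon^2}=\frac{\mathcal V(\epsilon)}{\epsilon^2}-\frac{\mathcal V(2\epsilon)}{(2\epsilon)^2}.$$
Summed over dyadic $\epsilon\in[d^{-1/20},d^{-1/40}]$, the right side telescopes to $O(1)$. Fix such an $\epsilon$ for which the left side is $O(1/\log d)$.

Let $\kappa=\delta_\epsilon-2\delta_0+\delta_{-\epsilon}$. Then
$$\kappa(L)=2\big(\sqrt{L_\epsilon}+\sqrt{L_{-\epsilon}}-2\big)+\big(\sqrt{L_\epsilon}-1\big)^2+\big(\sqrt{L_{-\epsilon}}-1\big)^2.$$
By Lemma 6, the last two terms have $L^2$ norm $O(\epsilon^2)$. Thus $\|\kappa(L)\|_{L^2}\lesssim\epsilon/\sqrt{\log d}$.

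Apply Lemma 7 with
$$\mathcal U=\{0,\pm\epsilon,\pm2\epsilon\},\qquad\kappa_u=\kappa(\{u\})\,\kappa,\qquad\theta=\frac{c_1\sqrt{\log d}}{\epsilon\sqrt d}.$$
Here $\dot\nu=\kappa*\kappa$ and $\theta\to0$, so the hypotheses hold. For small $c_1$, the total variation distance is at most $1/2$.

Since $\zeta/\epsilon\to0$, the two means of $\|\zeta G+V\|_p^p$ differ by
$$d\,\theta\,\epsilon^p\big(8-2^{p+1}+o(1)\big),$$
and $8-2^{p+1}>0$. Both means are $O(d\epsilon^p)$. Both standard deviations are $O(\sqrt d\,\epsilon^p)$, which is negligible because $\theta\sqrt d\to\infty$. By Chebyshev's inequality, the middle third of the interval between the means separates the two laws with probability $1-o(1)$. After taking $p$th roots, its length is
$$\gtrsim d\theta\epsilon^p\,(d\epsilon^p)^{1/p-1}=c_1d^{1/p-1/2}\sqrt{\log d}.$$

**The case $p=1$.** Here we use all scales together. Put $m=\lceil d^{1/20}\rceil$ and
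$$K_{jk}=\frac1{j-k+1/2}\qquad(j,k\in[m]).$$
This is a Toeplitz matrix with symbol $\pi ie^{-it/2}$ on $(0,2\pi)$, so $\|K\|_{\rm op}\le\pi$. Let $\bar K=(I-\mathbf 1\mathbf 1^\top/m)K$. Its columns sum to zero, and $\|\bar K\|_{\rm op}\le\pi$.

Take $\mathcal U=\{j/m:|j|\le m\}$ and
$$\kappa_{j/m}=\sum_{k=1}^m\bar K_{jk}\big(\delta_{(1-k)/m}-\delta_{-k/m}\big)\qquad(j\in[m]),$$
with all other $\kappa_u=0$. These measures sum to zero. The measure $\dot\nu$ is supported on $\mathcal U$ and has total variation at most $8m^2$. Since $m^3/\sqrt d\to0$, Lemma 7 applies with $\theta=c_1/\sqrt d$. By Lemma 6,
$$\sum_u\|\kappa_u(L)\|_{L^2}^2\le\pi^2\sum_k\|L_{(1-k)/m}-L_{-k/m}\|_{L^2}^2\lesssim1/m.$$
For small $c_1$, the total variation distance is therefore at most $1/2$.

Let $\phi(u)=\mathbb E|u+\zeta G_1|$, and define its difference quotients
$$\Sigma_{jk}=m\Big[\phi\Big(\frac{j-k+1}m\Big)-\phi\Big(\frac{j-k}m\Big)\Big]\in[-1,1].$$
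Since $\phi$ is within $\zeta$ of $|\cdot|$ and $m\zeta\to0$, we have $\Sigma_{jk}=\operatorname{sign}K_{jk}+o(1)$ uniformly. Also $\|K^\top\mathbf 1\|_1\le\pi m$. Consequently,
$$\int\phi\,d\dot\nu=\frac1m\sum_{j,k}\bar K_{jk}\Sigma_{jk}\ge\frac1{2m}\sum_{j,k}|K_{jk}|-\pi\gtrsim\log d.$$
The two means of $\|\zeta G+V\|_1$ thus differ by $\gtrsim d\theta\log d\asymp\sqrt d\log d$. Both standard deviations are $O(\sqrt d)$, so the middle third of the interval between the means again separates the two laws with probability $1-o(1)$. □
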